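\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\nn}{\nonumber}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{RNA island diagrams counted from the first hairpin}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Island diagrams are planar RNA secondary structures in which the lengths
of the unpaired regions are forgotten. Choi, Rim and Um counted them by
stems, hairpins, islands and base pairs with a Hermitian matrix model.
We give a short elementary proof of their formulas.
Contracting the loop around the first hairpin yields one quadratic
equation for all four statistics. Its root is the closed form of the
generating function, and the binomial expansion of that root gives both
the hypergeometric form and the distribution of stems.
No enumeration of paths or trees is assumed.
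\end{abstract}

\maketitle

%===================
\section{Introduction}
%===================

An RNA molecule is a chain of nucleotides that folds by pairing with
itself. Its secondary structure is a set of base pairs that do not cross
and never join two neighbors on the chain. Such structures have long been
counted by cutting them into smaller ones and solving the resulting
equations for generating functions \cite{W,HSS,LPC}.

Choi, Rim and Um \cite{CRU} studied a coarser object, in which the
unpaired tails are dropped and every other unpaired region is shrunk to a
blank. We use the bracket notation of \cite{Choi}.
An {\it island diagram} is a nonempty word in the letters
\texttt{(}, \texttt{)} and \texttt{\_} whose brackets are correctly
matched, which neither begins nor ends with a blank, and which contains
neither two consecutive blanks nor the factor \texttt{()}.
Two matched brackets are {\it partners} and form a {\it base pair}.
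An {\it island} is a maximal run of brackets, and a {\it hairpin} is an
occurrence of the factor
\[
H=\texttt{(\_)}\,.
\]
A {\it stem} is a maximal chain of base pairs at positions
$(i,j),(i+1,j-1),\dots$, where blanks also occupy positions.

Let $f(k,h,I,\ell)$ be the number of diagrams with $k$ stems,
$h$ hairpins, $I$ islands and $\ell$ base pairs, and put
\begin{align*}
F(u,x,y,z)&=\sum_{k,h,I,\ell} f(k,h,I,\ell)\,u^kx^hy^Iz^\ell ,\\
G(x,y,z)&=F(1,x,y,z).
\end{align*}
These are formal power series in $z$, and every square root below is the
one with constant term $1$. With the abbreviations
\[
q=1+y,\qquad A=zq^2,\qquad B=xy/q,
\]
the main result of \cite{CRU} consists of the formulas
\begin{align}
G&=\frac{y}{2qA}\Big[1-A(1+B)\nn\\
 &\qquad\quad-\sqrt{1-2A(1+B)+A^2(1-B)^2}\,\Big],
\label{closed}\\
G&=\sum_{h\ge1}x^hz^hy^{h+1}q^{h-1}\,{}_2F_1(h+1,h;2;A),
\label{hyper}\\
F&=G\Big(x,y,\frac{uz}{1+uz-z}\Big).
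\label{stems}
\end{align}
It is applied there through the number $\Omega_{k,\ell}$ of diagrams with
$k$ stems and $\ell$ base pairs. For $1\le k\le\ell$,
\be
\Omega_{k,\ell}=\binom{\ell-1}{k-1}
\sum_{p=0}^{\lfloor (k-1)/2\rfloor}M(k-1,p)\,8^p\,5^{k-1-2p},
\label{omega}
\ee
where $M(n,p)=n!/[(n-2p)!\,p!\,(p+1)!]$.

The original derivation goes through a matrix integral and Chebyshev
polynomials. The shortest earlier proof of \eqref{closed} and
\eqref{hyper} that we know is due to the same authors
(see \cite{CRU2} and Proposition 2.1 of \cite{Choi}).
It inserts blanks into bracket words, as is also done for full secondary
structures \cite{DSV,ML}. It then quotes two facts: the Narayana numbers
count bracket words by their factors \texttt{()}, and their generating
function has a known closed form. These facts are themselves
\eqref{hyper} and \eqref{closed} for the diagrams whose only blanks lie in
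hairpins. The stems require a further argument. In \cite{CRU} one
introduces the diagrams whose stems all have length one, inflates their
stems, and inverts the resulting substitution.

In this paper we obtain \eqref{closed}--\eqref{omega} from one
decomposition with one unknown series, followed by the binomial theorem.
Neither Narayana fact is assumed, and the separate argument for stems is
not needed. The recursive method is the classical one \cite{W,HSS,LPC},
and diagrams are also grown from a hairpin by local moves in the
2-Motzkin path bijection of \cite{CRU2,Choi}. The saving comes from where
we cut. The usual cut is at the partner of the first bracket \cite{D}.
Whether that pair continues a stem then depends on the shape of the whole
diagram inside it. We cut around the first hairpin instead, where the
removed pair continues a stem for exactly one word, \texttt{((\_))}.

Section \ref{sec:theory} gives the decomposition and proves
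\eqref{closed}--\eqref{stems}. Section \ref{sec:app} reads off
\eqref{omega}. Section \ref{sec:pe}, which the proof does not use, treats
prescribed island sizes, and section \ref{sec:con} concludes.

%===================
\section{Theory}
\label{sec:theory}
%===================

\subsection{First hairpin description}

Say that a base pair $(i,j)$ {\it ends a stem} if $(i+1,j-1)$ is not a
base pair. Every stem has exactly one such pair, its innermost one.
Give the weight $z$ to each base pair, $y$ to each blank, $x$ to each
hairpin and $u$ to each pair that ends a stem. Let $\wt(D)$ be the product
of these weights in a diagram $D$, and let $W=\sum_D\wt(D)$.
A diagram has one more island than it has blanks, so $F=yW$.
Below, $\eps$ and $\eps'$ each stand for a blank or the empty word, a
choice of total weight $q$.

A diagram $Y$ that begins with $H$ is either $H$ itself or, uniquely,
$H\eps D$ with $D$ an arbitrary diagram. As $\wt(H)=uxyz$, we have
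\be
\sum_Y\wt(Y)=uxyz\,(1+qW).
\label{Y}
\ee

Now let $D$ be a diagram that does not begin with $H$.
Since \texttt{()} is forbidden, the first closing bracket of any diagram
belongs to its first hairpin. Thus only opening brackets and blanks
precede this hairpin. The nearest of these brackets and its partner
delimit a factor
\[
X=\texttt{(}\,\eps\,Y\,\eps'\,\texttt{)},
\]
where $Y$ is a diagram beginning with $H$. Replace $X$ by $H$.
The result is a diagram $D'$, and the new $H$ is its first hairpin because
no closing bracket precedes it. For example,
\[
\texttt{(}\underbrace{\texttt{(\_(\_)(\_))}}_{X}\texttt{)\_(\_)}
\;\longmapsto\;
\texttt{(}\underbrace{\texttt{(\_)}}_{H}\texttt{)\_(\_)}\,.
\]
Conversely, choose any $D'$, $Y$, $\eps$, $\eps'$ and substitute $X$ for
the first hairpin of $D'$. In the resulting diagram, the first hairpin is
the initial $H$ of $Y$, and the nearest bracket on its left is the first
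letter of $X$. This diagram therefore does not begin with $H$, and the
contraction recovers $X$ and $D'$. So $D\mapsto(D',Y,\eps,\eps')$ is a
bijection.

Both $X$ and $H$ begin and end with brackets that are partners.
Exchanging them therefore does not affect whether a pair outside the
factor ends a stem. It also leaves the blanks and hairpins outside the
factor unchanged. Hence
\[
\wt(D)=\wt(D')\,\frac{\wt(X)}{\wt(H)}.
\]
The outer pair of $X$ fails to end a stem precisely when $\eps$ and
$\eps'$ are empty and the first and last letters of $Y$ are partners.
Since $Y$ begins with $H$, this means $X=\texttt{((\_))}$.
For this one word the ratio $\wt(X)/\wt(H)$ is $z$ in place of $uz$.
Using \eqref{Y}, we get
\[
\sum_X\frac{\wt(X)}{\wt(H)}=uzq^2(1+qW)+z-uz .
\]
Adding the two kinds of diagrams gives
\begin{align*}
W={}&uxyz(1+qW)\\
&+W\big[uzq^2(1+qW)+z-uz\big],
\end{align*}
that is,
\be
(1+uz-z)\,W=uz\,(1+qW)(xy+q^2W).
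\label{master}
\ee
This is the only counting argument in the proof.

\subsection{Generating functions}

Let $a,b,c$ be rational functions of $x,y$ with $c\ne0$, and let $s$ be a
nonzero series in $z$ without constant term. Suppose that a series $T$ in
$z$ satisfies
\be
T=s\,(a+bT+cT^2).
\label{quad}
\ee
Then $(1-bs-2csT)^2=(1-bs)^2-4acs^2$. The series $1-bs-2csT$ has constant
term $1$, so
\be
T=\frac{1-bs-\sqrt{(1-bs)^2-4acs^2}}{2cs}.
\label{root}
\ee

For $T=qW$, equation \eqref{master} reads
\be
T=s\,(1+T)(B+T),\qquad s=\frac{uz}{1+uz-z}\,q^2 .
\label{factored}
\ee
This is \eqref{quad} with $(a,b,c)=(B,1+B,1)$, and $F=yT/q$.
At $u=1$ we have $s=A$, and \eqref{root} gives the closed form
\eqref{closed}. For general $u$ it gives the same expression with $z$
replaced by $uz/(1+uz-z)$, which is \eqref{stems}.

To find the coefficients, take the factor $1-bs$ out of the root in
\eqref{root} and use the binomial series
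\begin{align*}
1-\sqrt{1-4v}&=2\sum_{p\ge0}\frac{(2p)!}{p!\,(p+1)!}\,v^{p+1},\\
(1-bs)^{-2p-1}&=\sum_{m\ge0}\frac{(2p+m)!}{(2p)!\,m!}\,(bs)^m,
\end{align*}
with $v=acs^2/(1-bs)^2$. They give
\[
T=\sum_{p,m\ge0}\frac{(2p+m)!}{(p+1)!\,m!\,p!}\,
a^{p+1}b^mc^p\,s^{2p+m+1}.
\]
Thus $T=\sum_{n\ge1}T_ns^n$, where
\begin{align}
T_n&=\sum_{p=0}^{\lfloor(n-1)/2\rfloor}
M(n-1,p)\,a^{p+1}b^{n-1-2p}c^p
\label{motzkin}\\
&=\frac1n\,[t^{n-1}]\,(a+bt+ct^2)^n
\label{trinomial}
\end{align}
and $[t^{n-1}]$ extracts the coefficient of $t^{n-1}$.
For the last equality, note that a term of $(a+bt+ct^2)^n$ has degree
$n-1$ exactly when it uses $a$ once more often than $ct^2$.
If it uses $ct^2$ exactly $p$ times, its multinomial coefficient is
$nM(n-1,p)$. Formula \eqref{trinomial} is the familiar quadratic case of
Lagrange inversion.

In \eqref{factored} the trinomial is $(B+t)(1+t)$. Taking $t^{\ell-h}$
from $(B+t)^\ell$ and $t^{h-1}$ from $(1+t)^\ell$, we obtain at $u=1$
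\be
G=\frac yq\sum_{\ell\ge h\ge1}
\frac1\ell\binom{\ell}{h}\binom{\ell}{h-1}A^\ell B^h .
\label{narayana}
\ee
Put $\ell=h+m$ and write $(\alpha)_m=\alpha(\alpha+1)\cdots(\alpha+m-1)$.
Then
\[
\frac1\ell\binom{\ell}{h}\binom{\ell}{h-1}
=\frac{(h+1)_m\,(h)_m}{(2)_m\,m!},
\]
which is by definition the coefficient of $A^m$ in ${}_2F_1(h+1,h;2;A)$.
Since $(y/q)(AB)^h=x^hz^hy^{h+1}q^{h-1}$, summing \eqref{narayana} over
$m$ proves \eqref{hyper}.

%===================
\section{Application}
\label{sec:app}
%===================

The distribution of stems comes from the same expansion.
Subtract $uzW$ from both sides of \eqref{master} and divide by $1-z$.
The result is \eqref{quad} for $T=W$, with
\[
s=\frac{uz}{1-z},\qquad (a,b,c)=(xy,\;xyq+q^2-1,\;q^3).
\]
Here $s^k=u^k\sum_{\ell\ge k}\binom{\ell-1}{k-1}z^\ell$, so
\eqref{motzkin} gives, for $1\le k\le\ell$,
\begin{align}
&\sum_{h,I}f(k,h,I,\ell)\,x^hy^I\nn\\
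&\quad=y\binom{\ell-1}{k-1}\sum_{p=0}^{\lfloor(k-1)/2\rfloor}
M(k-1,p)\,a^{p+1}b^{k-1-2p}c^p .
\label{full}
\end{align}
At $x=y=1$ we have $(a,b,c)=(1,5,8)$, and \eqref{full} becomes
\eqref{omega}. This completes the proof of
\eqref{closed}--\eqref{omega}.

Comparing \eqref{full} with its case $\ell=k$ also shows that
$f(k,h,I,\ell)=\binom{\ell-1}{k-1}f(k,h,I,k)$. This is the inflation
relation of \cite{CRU}, which here is a consequence of the calculation.

As a check, take $\ell=3$. Formula \eqref{omega} gives $1$, $10$ and $33$
diagrams with one, two and three stems. Formula \eqref{narayana} gives
$16$, $24$ and $4$ diagrams with one, two and three hairpins.
Both totals are $44$.

%===================
\section{Possible extensions}
\label{sec:pe}
%===================

A fugacity for stems, a minimum stem length and a count of nucleotides are
introduced in \cite{CRU} by changes of variables in $F$. Those steps do
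not depend on how $F$ was found, so they apply unchanged.

One may also prescribe the sizes $n_1,\dots,n_I\ge1$ of the islands.
In \cite{CRU} this count is an integral of Chebyshev polynomials of the
second kind, $U_n(\cos\theta)=\sin((n+1)\theta)/\sin\theta$.
The combinatorial meaning of such integrals goes back to
de Sainte-Catherine and Viennot \cite{SV}. We recall why this formula,
too, needs no matrix model.

An island contains no factor \texttt{()}, so an island of size $n$
consists of $i$ closing brackets followed by $n-i$ opening ones.
If $m$ brackets are open when the island starts, the allowed values are
$0\le i\le\min(m,n)$, and $m+n-2i$ brackets are open when it ends.
These choices are exactly the terms of the classical product rule
\[
U_mU_n=\sum_{i=0}^{\min(m,n)}U_{m+n-2i}.
\]
By induction on $j$, the coefficient of $U_m$ in $U_{n_1}\cdots U_{n_j}$
counts the ways to write the first $j$ islands and leave $m$ brackets
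open. A complete diagram has $j=I$ and $m=0$. The $U_m$ are orthonormal on
$[-1,1]$ for the weight $\frac2\pi\sqrt{1-\xi^2}$, and $U_0=1$.
The number of diagrams with the given island sizes is therefore
\be
\frac2\pi\int_{-1}^1\prod_{j=1}^IU_{n_j}(\xi)\,\sqrt{1-\xi^2}\,d\xi .
\ee

%===================
\section{Conclusion}
\label{sec:con}
%===================

We have reproved the formulas of Choi, Rim and Um for island diagrams,
keeping all four statistics. The pair removed by the contraction at the
first hairpin ends a stem in all cases but one, and this puts stems,
hairpins, islands and base pairs into the single equation \eqref{master}.
Keeping its right-hand side factored gives the hypergeometric form, while
collecting the terms in $u$ gives the distribution of stems.

\end{document}
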